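# Nonparametric Regression with Singular Design: The Limits of Higher Smoothness

Claude

*Autonomous unpublished manuscript*

Lu (1999) showed that, at a point where the design measure on $\mathbb R^p$ has pointwise dimension $d$, a regression function with Hölder exponent $s\le1$ can be estimated at the rate $n^{-s/(2s+d)}$, whatever $p$ is. He left higher smoothness open. For iid data with Gaussian errors and $s>1$, we study the slowest power of $n$ that one design can force on all estimators, at a given point and at all sample sizes. If the ball of radius $r$ about the point has probability at least $cr^d$, the answer is $n^{-\sigma/(2\sigma+d)}$ with an explicit $\sigma=\sigma_p(s)$. This exponent never exceeds 4, and for fixed $s$ it equals $1+(\log p+O(1))/p$. If the ball has probability exactly $r^d$ and $p\ge2$, the lower bound holds with $\sigma_{p-1}(s)$. For $1<s\le2$ this too is sharp, and we find all powers of $n$ that occur as minimax rates. For $s>2$ a gap remains under the exact power law.

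*AMS subject classifications:* 62G08; 62C20; 28A80; 41A05.

*Key words and phrases:* minimax lower bound; pointwise dimension; singular design; saturation; interpolation determinant.

## 1. INTRODUCTION

Suppose that we observe iid pairs $(X_i,Y_i)$ with

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $X_i\in\mathbb R^p$ has distribution $\rho$ and $\varepsilon_i$ is standard normal and independent of $X_i$. The target is the value of $m$ at a given point, which we take as the origin. Let $B_r$ be the closed Euclidean ball of radius $r$ about this point, and put

$$\psi_n(\tau)=n^{-\tau/(2\tau+d)},\qquad \tau>0.\tag{1.2}$$

When $\rho$ has a positive continuous density and $m$ has smoothness $s$, the optimal rate is $\psi_n(s)$ with $d=p$ (Stone, 1980). Motivated by a conjecture of Farmer and Sidorowich (1988), Lu (1999) proved that for $s\le1$ the Nadaraya–Watson estimator attains $\psi_n(s)$ as soon as $\rho(B_r)\sim cr^d$. The number of variables plays no role. His last section asks for an extension to higher-order polynomial fitting, and suggests that it may need information on $\rho$ beyond ball probabilities.

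Later work on general designs, such as Kpotufe (2011) and Schafgans and Zinde-Walsh (2026), keeps the restriction $s\le1$. Higher smoothness has been handled under further structure, for example a manifold (Bickel and Li, 2007) or a regularly varying density on the line (Gaïffas, 2005).

The closest work we know is that of Bertin and Klutchnikoff (2026), on density estimation in irregular domains. They obtain the expected rate for all $s$ from power-law volume growth together with a Bernstein–Markov inequality, and they point out that the first condition does not imply the second. They also analyze an exponential cusp, and a ladder-shaped domain on which the risk for $1<s\le2$ exceeds their reference rate by an unbounded factor. We have not found a result determining the largest loss compatible with given ball probabilities.

We show that, when the loss is required to hold at every sample size, it is governed by the numbers

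$$\sigma_q(s)=\min_{0<z\le1}\ z^{-2}\int_0^s z^{\binom{q+\lfloor u\rfloor}{q}}\,du.\tag{1.3}$$

Under $\rho(B_r)\ge cr^d$, a single design can force the rate $\psi_n(\sigma_p(s))$, and no design can force a slower power of $n$. Under Lu's power law, with $p\ge2$, the lower bound holds with $q=p-1$, and it is sharp for $s\le2$.

Thus the extension of Lu's rate to $s>1$ fails in general, for every estimator. Smoothness saturates, because $\sigma_q(s)\le4$ for all $s$. The curse of dimensionality also returns, because $\sigma_q(s)\to1$ as $q\to\infty$.

Section 2 gives the setup, and Sections 3 and 4 state the theorems. Section 5 has three examples, and Section 6 describes what remains open. The proofs are in the Appendix.

## 2. A GENERAL SETUP

### 2.1. *Smoothness and Risk*

Throughout, $s>1$ and $d>0$. Let $\|f\|_s$ be the largest of the following quantities: the sup norms of $f$ and of its partial derivatives of order less than $s$, and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of order $\lceil s\rceil-1$. Write $\|f\|_\rho$ for the $L^2(\rho)$ norm. The minimax risk is

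$$R_n=\inf_{\hat m}\ \sup_{\|m\|_s\le1}E|\hat m-m(0)|,$$

where the estimator may use knowledge of $\rho$ and $s$.

The letters $c,C$ denote positive constants. They may depend on the design and on fixed parameters, but not on $n$, on a radius, or on a running index. We write $a\asymp b$ when $cb\le a\le Cb$.

### 2.2. *Conditions on the Design Measure*

We use three conditions of increasing strength. Each is imposed for $0<r\le1$, with constants $L_1,L_2>0$.

(L) $\rho(B_r)\ge L_1r^d$.

(P) $L_1r^d\le\rho(B_r)\le L_2r^d$.

(E) $\rho(B_r)=r^d$.

*Remark 1.* The lower mass bound (L) is all that a local average needs in order to attain $\psi_n(1)$. Condition (P) is Lu's definition (2.2) of pointwise dimension. His working assumption (2.1) lies between (P) and (E).

### 2.3. *The Exponents*

Let $N_q(u)=\binom{q+\lfloor u\rfloor}{q}-1$ be the number of nonconstant monomials of degree at most $u$ in $q$ variables. For $q\ge1$ and $p\ge2$, define

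$$F_q(z)=\frac1z\int_0^s z^{N_q(u)}du,\qquad F_p^-(z)=\frac1z\Big\{1+\int_1^s z^{N_p(u)-1}du\Big\}.\tag{2.1}$$

Their minima over $0<z\le1$ are $\sigma_q(s)$ and, by definition, $\sigma_p^-(s)$. Both lie in $(1,s]$.

Let $e_1\le e_2\le\cdots$ list the degrees of the nonconstant monomials of degree less than $s$ in $q$ variables, followed by $s,s,\dots$, and put $e_0=0$. Since $N_q(u)=j$ for $e_j\le u<e_{j+1}$,

$$zF_q(z)=\sum_{j\ge0}(e_{j+1}-e_j)z^j=(1-z)\sum_{j\ge0}e_{j+1}z^j,\qquad 0<z<1.\tag{2.2}$$

The same identity holds for $F_p^-$ if one entry 1 is deleted from the list for $q=p$.

*Remark 2.* The function $F_q$ is convex in $\log z$, with $F_q(1)=s$ and $F_q'(1)=\int_0^s\{N_q(u)-1\}du$. Hence $\sigma_q(s)<s$ exactly when $s>3$ for $q=1$, and exactly when $s>q/(q-1)$ for $q\ge2$.

For $s\le2$ we have $F_p^-=F_{p-1}$ and $F_q(z)=z^{-1}+(s-1)z^{q-1}$. Therefore

$$\sigma_q(s)=\frac q{q-1}\{(q-1)(s-1)\}^{1/q}\qquad\text{if } s\le2\text{ and }(q-1)(s-1)>1.\tag{2.3}$$

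*Remark 3.* From $N_q(u)\ge q\lfloor u\rfloor$ we get $F_q(z)\le1/\{z(1-z^q)\}$. Taking $z^q=1/(q+1)$ gives

$$\sigma_q(\min(s,2))\le\sigma_q(s)\le(q+1)^{1+1/q}/q\le4.$$

With (2.3), this shows that $\sigma_q(s)=1+(\log q+O(1))/q$ for each fixed $s>1$.

### 2.4. *A Lemma*

The risk is described by the modulus of continuity of Donoho and Liu (1991) and Donoho (1994),

$$\omega(\epsilon)=\sup\{f(0):\|f\|_s\le1,\ \|f\|_\rho\le\epsilon\}.$$

**LEMMA 1.** *For every design, $\omega(n^{-1/2})/4\le R_n\le3\,\omega(n^{-1/2})$. Moreover, $R_n\ge c\psi_n(\tau)$ holds for some $c$ and all $n$ if and only if, for all small $r$, there are functions $\ell_r$ with*

$$\ell_r(0)=1,\qquad\|\ell_r\|_s\le Cr^{-\tau},\qquad\|\ell_r\|_\rho^2\le Cr^d.\tag{2.4}$$

The argument is standard, and is included in Subsection A.1.

## 3. DESIGNS WITH A LOWER MASS BOUND

Under (L), the exponent is determined for all values of the parameters.

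**THEOREM 1.** *Let $p\ge1$, $d>0$ and $s>1$.*

(a) *There is a design satisfying* (L) *such that $R_n\ge c\,\psi_n(\sigma_p(s))$ for all $n$.*

(b) *For every design satisfying* (L) *and every $0<\tau<\sigma_p(s)$, we have $\liminf_n R_n/\psi_n(\tau)=0$.*

See Subsections A.2 and A.3 for the proof. The design in (a) does not depend on $n$. Example 2 shows that the lower limit in (b) cannot be replaced by a limit for any $\tau>1$.

*Remark 4.* The design in (a) sits on a sequence of points approaching the origin doubly exponentially fast. A polynomial can take the value 1 at the origin and vanish at as many of these points as it has nonconstant monomials. This is how $p$ enters. The variable $z$ in (1.3) is the ratio of the logarithms of consecutive radii. Part (b) says that no other geometry can force a slower power.

## 4. DESIGNS WITH A POINTWISE DIMENSION

Under (P) there must be mass at every scale. We stretch the points of the preceding design into segments, which uses up one coordinate.

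**THEOREM 2.** *Let $p\ge2$, $d>0$ and $s>1$.*

(a) *There is a design satisfying* (E) *such that $R_n\ge c\,\psi_n(\sigma_{p-1}(s))$ for all $n$.*

(b) *For every design satisfying* (P) *and every $0<\tau<\sigma_p^-(s)$, we have $\liminf_n R_n/\psi_n(\tau)=0$.*

*For $1<s\le2$ the exponents $\sigma_{p-1}(s)$ and $\sigma_p^-(s)$ are equal.*

This is proved in Subsections A.2 and A.4. The loss does not depend on an oscillating risk: the next theorem, proved in Subsection A.5, gives designs whose risk has the exact order of a power of $n$.

**THEOREM 3.** *Let $d>0$.*

(a) *Let $p\ge2$ and $1<s\le2$. A design satisfying* (P) *with $R_n\asymp\psi_n(\tau)$ exists if and only if $\sigma_{p-1}(s)\le\tau\le s$.*

(b) *Let $p\ge3$ and $s>1$. Such a design exists whenever $\sigma_{p-2}(s)\le\tau\le s$.*

*In both parts the design can be chosen to satisfy* (E).

With Remark 2, this gives a threshold in the smoothness range of local linear fitting.

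**COROLLARY 1.** *Let $p\ge2$ and $1<s\le2$. Some design satisfying* (P) *has $R_n\asymp\psi_n(\tau)$ with $\tau<s$ if and only if $(p-2)(s-1)>1$.*

Table I gives some values of the exponents.

**TABLE I.** Exponents in Theorem 2, rounded

| | $p=2$ | $p=3$ | $p=4$ | $p=5$ | $p=8$ |
|---|---|---|---|---|---|
| $\sigma_{p-1}(2)=\sigma_p^-(2)$ | 2 | 2 | 1.890 | 1.755 | 1.507 |
| $\sigma_{p-1}(4)$ | 3.611 | 2.398 | 1.978 | 1.776 | 1.507 |
| $\sigma_p^-(4)$ | 2.852 | 2.212 | 1.926 | 1.761 | 1.507 |

## 5. EXAMPLES

Here and in the Appendix, $T$ is a random variable with $P(T\le r)=r^d$ on $(0,1]$. In any dimension, $\chi$ is a fixed smooth function with values in $[0,1]$, equal to 1 for $|x|\le1/4$ and to 0 for $|x|\ge1/2$.

5.1. EXAMPLE 1 (Saturation in the Plane). Put $r_0=1$ and $r_k=\exp(-2^k)$ for $k\ge1$, and let

$$X=\big((T^2-r_k^2/4)^{1/2},\ r_k/2\big)\qquad\text{when } r_k<T\le r_{k-1}.\tag{5.1}$$

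Take $d=1$. The design is then comparable to length on a union of parallel segments, and it has pointwise dimension 1 at every point of its support.

This is the design of Subsection A.2 with $q=1$ and $z=1/2$. Since $F_1(1/2)<4$, for every $s$ we have $R_n\ge c_sn^{-4/9}$ for all $n$. On a single segment through the origin, the rate would be $n^{-s/(2s+1)}$.

5.2. EXAMPLE 2 (Selected Sample Sizes). Use (5.1) with any $d$, and with $r_k=\exp(-k!)$ for $k\ge1$. Write $y$ for the second coordinate. The function $\ell=(1-2y/r_K)\chi(y/r_{K-1})$ equals 1 at the origin and vanishes at $X$ when $T>r_K$. It satisfies

$$\|\ell\|_s\le Cr_K^{-1-(s-1)/K},\qquad \|\ell\|_\rho^2\le Cr_K^d.$$

Lemma 1 gives $\limsup_nR_n/\psi_n(\tau)=\infty$ for all $s>1$ and $\tau>1$. So, along a subsequence, no amount of smoothness improves the power of $n$ that Lu obtained for Lipschitz functions.

5.3. EXAMPLE 3 (Noiseless Data). Return to Example 1, set $\varepsilon_i=0$, and put $r=1/n$. For $n\ge2$, with probability at least $1/4$ no design point lies in $B_r$.

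The functions $\ell_r$ of Subsection A.2 vanish on the design outside $B_r$. On this event, the two admissible regression functions $\pm cr^4\ell_r$ produce the same data. The minimax error is therefore at least $c_sn^{-4}$ for all large $n$, whereas the scaling $n^{-s/d}$ would give $n^{-s}$.

## 6. CONCLUDING REMARKS

Ball probabilities at a point determine the rate for $s\le1$, but in general they do not for $s>1$. We have found the largest loss that can persist at all sample sizes: for every $s$ under (L), and for $s\le2$ under (P). Under (P) with $s>2$, we have only located the extremal exponent in $[\sigma_p^-(s),\sigma_{p-1}(s)]$. Its exact value remains open.

Like Lu's theorems, these results concern a prescribed point. They make no assertion about $\rho$-typical points or integrated loss. Nor do we claim that our designs are invariant measures of dynamical systems. It would be interesting to know whether such losses occur at some points of a chaotic attractor.

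## APPENDIX: PROOFS

### A.1. *Proof of Lemma* 1

Put $\epsilon=n^{-1/2}$ and $\omega=\omega(\epsilon)$. Let $f$ be admissible in the definition of $\omega$. The Kullback–Leibler divergence between the samples under $m=f$ and $m=0$ is at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$, and the two-point bound gives $R_n\ge f(0)/4$.

By homogeneity, $|f(0)|\le\omega(\|f\|_s+\|f\|_\rho/\epsilon)$ for all $f$. By the Hahn–Banach theorem, the functional $(f,f)\mapsto f(0)$ extends with the same bound to the product of the Hölder space and $L^2(\rho)$. This yields a function $w$ with

$$\|w\|_\rho\le\omega/\epsilon,\qquad\Big|f(0)-\int fw\,d\rho\Big|\le\omega\|f\|_s\quad\text{for all }f.$$

The estimator $n^{-1}\sum w(X_i)Y_i$ has bias at most $\omega$ and variance at most $2\omega^2$. Hence $R_n\le3\omega$.

Finally, $\omega(\epsilon)$ is positive and nondecreasing, and $\omega(\epsilon)/\epsilon$ is nonincreasing. Both conditions in the second assertion are therefore equivalent to $\omega(r^{\tau+d/2})\ge cr^\tau$ for all small $r$. ∎

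### A.2. *Proofs of Theorems* 1(a) *and* 2(a)

Under (P), the functions $\chi(x/r)$ satisfy (2.4) with $\tau=s$, so

$$R_n\ge c\psi_n(s).\tag{A.1}$$

If the exponent in the theorem equals $s$, the design $X=(T,0,\dots,0)$ thus suffices. Otherwise the minimum of $F_q$ is attained at some $z<1$, and we use the following lemma.

**LEMMA 2.** *Let $q\ge1$, $0<z<1$, $r_0=1$ and $r_k=\exp(-z^{-k})$ for $k\ge1$. There are points $v_k\in\mathbb R^q$ with $|v_k|=r_k/2$ and, for all large $K$, functions $f_K$ on $\mathbb R^q$ such that*

$$f_K(0)=1,\qquad f_K(v_k)=0\ \ (k\le K),\qquad|f_K(v_k)|\le C\ \ (k>K),\qquad\|f_K\|_s\le Cr_{K-1}^{-F_q(z)}.$$

*For $q=1$ one can take $v_k=r_k/2$ for every $s$.*

*Proof.* List the nonconstant monomials of degree less than $s$ as $y^{\beta_1},\dots,y^{\beta_N}$, with $|\beta_i|=e_i$, and put $\beta_0=0$.

Choose a sequence $\xi_k\in\mathbb R^q$ of period $N$ with the following property. For each integer $1\le b<s$, every square matrix obtained by evaluating all monomials of degree $b$ at consecutive terms of the sequence is nonsingular. These finitely many determinants are nonzero polynomials in $(\xi_1,\dots,\xi_N)$, so a generic choice works. By homogeneity we may rescale so that $|\xi_k|=1/2$. For $q=1$, the choice $\xi_k=1/2$ works. Put $v_k=r_k\xi_k$.

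For large $K$, let $\delta_j=r_{K+1-j}$ for $1\le j\le N+1$. These numbers increase with $j$, and $\delta_j/\delta_{j+1}\to0$ as $K\to\infty$. Consider the matrix $V=(v_{K+1-j}^{\beta_i})_{1\le j,i\le N}$.

In $\det V$, the term of a permutation $\pi$ is a bounded multiple of $\prod_j\delta_j^{e_{\pi(j)}}$. This product is largest when $e_{\pi(j)}=e_j$ for all $j$. Otherwise it is of smaller order, as one sees by exchanging an adjacent inverted pair. The largest terms add up to $\prod_j\delta_j^{e_j}$ times a product of the determinants just made nonzero. By periodicity,

$$|\det V|\ge c\prod_{j\le N}\delta_j^{e_j}\qquad\text{for all large }K.$$

Hence there is a polynomial $Q=\sum_{i=0}^Nc_iy^{\beta_i}$ with $c_0=1$ that vanishes at $v_{K-N+1},\dots,v_K$. In Cramer's rule for $c_i$, the columns of the numerator have degrees $e_0,\dots,e_{i-1},e_{i+1},\dots,e_N$. Bounding each of its terms by the sorted product gives

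$$|c_i|\le C\prod_{j\le i}\delta_j^{e_{j-1}-e_j}.\tag{A.2}$$

Set $f_K(y)=Q(y)\chi(y/\delta_{N+1})$. The cutoff vanishes at $v_k$ for $k\le K-N$, so $f_K(v_k)=0$ for all $k\le K$. By (A.2), $|c_i|\delta_1^{e_i}\le C$, so $|f_K|\le C$ on the ball of radius $r_K$.

Finally, $\|y^{\beta}\chi(y/\delta)\|_s\le C\delta^{|\beta|-s}$ for $\delta\le1$, and $e_{N+1}=s$. Therefore

$$\|f_K\|_s\le C\max_i|c_i|\,\delta_{N+1}^{e_i-s}\le C\prod_{j\le N+1}\delta_j^{e_{j-1}-e_j}=Cr_{K-1}^{-F_q(z)}.$$

The last step uses $\log\delta_j=z^{j-2}\log r_{K-1}$ and (2.2). ∎

On the event $r_k<T\le r_{k-1}$, define the design as follows.

- For Theorem 1, take $q=p$ and $X=v_k$. Then $|X|\le T$, so (L) holds.
- For Theorem 2, take $q=p-1$ and $X=((T^2-|v_k|^2)^{1/2},v_k)$. Then $|X|=T$, so (E) holds.

For $r_K<r\le r_{K-1}$, let $\ell_r=f_K$, regarded as a function of the last $q$ coordinates. Then $\ell_r(X)$ is bounded by $C$ and vanishes when $T>r_K$. Thus (2.4) holds for every $\tau\ge F_q(z)$. Take the minimizing $z$ and apply Lemma 1. ∎

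### A.3. *Proof of Theorem* 1(b)

Assume that $\liminf R_n/\psi_n(\tau)>0$, so that (2.4) holds. We must show that $\tau\ge\sigma_p(s)$. Since $\sigma_p(s)>1$, and increasing $\tau$ weakens the assumption, we may suppose $\tau\ge1$.

We first extract a triangular interpolation system from the design. The selection is a weighted form of the empirical interpolation method of Barrault *et al.* (2004). We then bound the product of its diagonal entries by Taylor expansion. This follows the idea of interpolation determinants (Laurent, 1994); DeVore *et al.* (2013) use a related product bound for greedy algorithms.

A *cell of radius* $r\in(0,1]$ is a Borel set $E\subset B_r$ with $\rho(E)\ge L_1r^d/(4p)$. The radius is regarded as part of the cell. By (L), $B_r$ is a cell of radius $r$. Write $f[E]=\rho(E)^{-1}\int_Ef\,d\rho$. In this subsection and the next, $r_k$ denotes the radii given by the following lemma.

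**LEMMA 3.** *Assume* (L) *and* (2.4) *with $\tau\ge1$, and let $0<\eta<1/2$. There are $r_0\in(0,1)$, cells $E_k$ of radii $r_k$, and functions $u_k$, $k\ge1$, such that*

(i) $r_k\le r_{k-1}^{1+\eta}$;

(ii) $u_k(0)=0$, $u_k[E_k]=1$, *and* $u_k[E_j]=0$ *for* $j<k$;

(iii) $|u_k[E]|\le2(r/r_k)^\eta$ *for every cell $E$ of any radius $r$;*

(iv) $\|u_k\|_s\le1/G_k$, *where* $G_k=r_{k-1}^{(1+2\eta)\tau}r_k^\eta$.

*Proof.* Apply (2.4) with $r$ a small fixed multiple of $h$. For all small $h$, we obtain a function $\ell$ with

$$\ell(0)=1,\qquad \|\ell\|_s\le C_0h^{-\tau},\qquad \|\ell\|_\rho^2\le L_1h^d/(16p).$$

By the Cauchy–Schwarz inequality, $|\ell[E]|\le1/2$ for every cell of radius at least $h$. Choose $r_0$ so small that such an $\ell$ exists for all $h\le r_0$, and that

$$r_0^{\eta^2}\le1/17,\qquad8(C_0+5)r_0^\eta\le1.$$

Suppose that the construction is complete for indices below $k$. Take $h=r_{k-1}^{1+2\eta}$ and the corresponding $\ell$. In the list $r_0^\eta,\dots,r_{k-1}^\eta,h^\eta$, each term is at most $1/17$ of its predecessor. Put

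$$g=1-\ell-\sum_{1\le j<k}c_ju_j,\qquad c_j=1-\ell[E_j]-\sum_{1\le i<j}c_iu_i[E_j].$$

Then $g(0)=0$, and $g[E_j]=0$ for $j<k$. By (iii) and induction on $j$, we have $|c_j|\le3/2+4/16\le2$. In the same way, $g[B_h]\ge1/2-4/16=1/4$.

Let $S$ be the supremum of $|g[E]|r^{-\eta}$ over all cells $E$, where $r$ is the radius of $E$. It is finite, because $g$ is Lipschitz and vanishes at the origin. Also $S\ge h^{-\eta}/4$. Choose a cell $E_k$, of radius $r_k$, with $|g[E_k]|r_k^{-\eta}\ge S/2$, and let $u_k=g/g[E_k]$. This gives (ii) and (iii).

A cell of radius $r>r_{k-1}^{1+\eta}$ satisfies

$$|g[E]|r^{-\eta}\le\tfrac32r^{-\eta}+4\sum_{j<k}r_j^{-\eta}\le2r_{k-1}^{-\eta(1+\eta)}=2r_{k-1}^{\eta^2}h^{-\eta}<h^{-\eta}/8.$$

Such a cell cannot have been chosen, which proves (i).

For $j<k$, (i) and $\tau\ge1$ give $G_j\ge r_j^{(1+\eta)\tau+\eta}\ge r_j^{(1+2\eta)\tau}$. Hence $\sum_{j<k}\|u_j\|_s\le2h^{-\tau}$, and so $\|g\|_s\le(C_0+5)h^{-\tau}$. Since $|g[E_k]|\ge(r_k/h)^\eta/8$,

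$$\|u_k\|_s\le8(C_0+5)h^\eta/G_k\le1/G_k.\qquad∎$$

**LEMMA 4.** *Let $t_k\ge0$, and suppose that the power series with coefficients $t_k$ has radius of convergence $z\in(0,1)$. If $(a_j)$ is bounded and $\sum_{j=0}^Ka_jt_{K-j}\le C(K+1)^2$ for all $K\ge0$, then $\sum_ja_jz^j\le0$.*

*Proof.* Suppose that $\sum a_jz^j=2\gamma>0$. Choose $\delta>0$ with $ze^\delta<1$ and $\sum|a_j|z^j(e^{\delta j}-1)\le\gamma$. For an integer $N\ge0$, put $\phi_k=z^ke^{-\delta|k-N|}$. Then

$$|\phi_{k+j}/\phi_k-z^j|\le z^j(e^{\delta j}-1),$$

so $\sum_ja_j\phi_{k+j}\ge\gamma\phi_k$. Multiply the assumed inequality by $\phi_K$ and sum over $K$. The double series converges absolutely, and

$$\gamma t_Nz^N\le\gamma\sum_kt_k\phi_k\le C\sum_K(K+1)^2\phi_K\le Ce^{-\delta N}\sum_K(K+1)^2(ze^\delta)^K.$$

Thus $t_N\le C(ze^\delta)^{-N}$ for all $N$, which contradicts the definition of $z$. ∎

We now prove the theorem. Put $g_i=G_iu_i$, so that $\|g_i\|_s\le1$. Let $\mathcal B$ be the set of multi-indices in $p$ variables with $0<|\beta|<s$. Taylor's formula gives, uniformly in $i$,

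$$g_i(x)=\sum_{\beta\in\mathcal B}A_{i\beta}x^\beta+O(|x|^s),\qquad|A_{i\beta}|\le1.\tag{A.3}$$

Fix $K\ge1$. For $I\subset\mathcal B$ and $1\le k\le K+1$, let $M_k(I)$ be the largest absolute value of a minor of $(A_{i\beta})$ with column set $I$ and rows chosen from $\{k,\dots,K\}$. Put $M_k(\emptyset)=1$, and put $M_k(I)=0$ if there are too few rows. We claim that, for $k\le K$,

$$G_kM_{k+1}(I)\le C\Big\{r_k^sM_k(I)+\sum_{\beta\notin I}r_k^{|\beta|}M_k(I\cup\{\beta\})\Big\}.\tag{A.4}$$

To see this, we may assume $M_{k+1}(I)>0$. Take a submatrix attaining $M_{k+1}(I)$, and adjoin row $k$ and the column $(g_i[E_k])_i$. By (ii), the only nonzero entry of the new column is $G_k$, in row $k$. So the new determinant has absolute value $G_kM_{k+1}(I)$.

Now expand the new column by (A.3). The terms with $\beta\in I$ contribute zero. Those with $\beta\notin I$ give the sum in (A.4). Cofactor expansion along the remainder column gives the first term. This proves the claim.

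Call a pair $(I,I')$ of subsets of $\mathcal B$ a *move of degree $b$* in either of two cases:

- $b=s$, and $I'$ has the same number of indices of each degree as $I$;
- $b<s$, and $I'$ has one more index of degree $b$ than $I$ and the same number of every other degree.

By (A.4), from every $I$ there is a move with

$$G_kM_{k+1}(I)\le Cr_k^bM_k(I').\tag{A.5}$$

Start from $I=\emptyset$ and apply this for $k=K,K-1,\dots,1$, obtaining degrees $b_K,\dots,b_1$. All minors are bounded by a constant, so

$$\prod_{k\le K}G_k\le C^K\prod_{k\le K}r_k^{b_k}.$$

Let $(e_j)$ be the list of Subsection 2.3 for $q=p$. A degree $b<s$ occurs among the $b_k$ at most as often as in this list. Hence the $j$th smallest of the $b_k$ is at least $e_j$. The numbers $t_k=\log(1/r_k)$ are positive and increasing. Taking logarithms and using the rearrangement inequality, we obtain

$$\sum_{k=1}^Ke_{K+1-k}t_k\le\sum_{k=1}^Kb_kt_k\le\sum_{k=1}^K\{(1+2\eta)\tau t_{k-1}+\eta t_k\}+CK^2.\tag{A.6}$$

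Here $CK$ would suffice, but the larger error is needed in Subsection A.4.

By (i), $t_k\ge(1+\eta)t_{k-1}$. Also $G_k=g_k[E_k]\le Cr_k$, which gives $t_k\le Ct_{k-1}$. So the power series with coefficients $t_k$ has radius of convergence $z\in(0,1)$.

Since (A.6) holds for every $K$, Lemma 4 applies with $a_0=e_1-\eta$ and $a_j=e_{j+1}-\eta-(1+2\eta)\tau$ for $j\ge1$. By (2.2), its conclusion reads

$$F_p(z)\le\eta/z+(1+2\eta)\tau.$$

As $1/z\le F_p(z)$, it follows that $(1-\eta)\sigma_p(s)\le(1+2\eta)\tau$. Let $\eta\to0$. ∎

### A.4. *Proof of Theorem* 2(b)

Keep the assumptions and notation of Subsection A.3, and assume (P). We show that the moves can be chosen so that $I$ never contains all $p$ indices of degree 1.

Choose $\theta\in(0,1)$ with $L_2\theta^d\le L_1/2$, and put $\alpha=\theta/\sqrt p$. For $R\le1$, the annulus $B_R\setminus B_{\theta R}$ has mass at least $L_1R^d/2$. It is covered by the $2p$ sets $\{\pm x^\nu\ge\alpha R\}$ with $|\nu|=1$. So there are a cell $E$ of radius $R$ and an index $\nu$ of degree 1 with $|x^\nu[E]|\ge\alpha R$.

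Fix $k\le K$, and let $H=(6/\alpha)^2$ and $R=H^Kr_k$. We claim that, for some $\nu$ of degree 1 and some numbers $\lambda_\beta$,

$$A_{i\nu}=\sum_{\beta\ne\nu}\lambda_\beta A_{i\beta}+O(R^{s-1})\quad(k\le i\le K),\qquad|\lambda_\beta|\le CR^{|\beta|-1}.\tag{A.7}$$

If $R>1$, take $\lambda_\beta=0$. Otherwise take $E$ and $\nu$ as above, and define successively

$$w_i=u_i[E]-\sum_{j=i+1}^Kw_ju_i[E_j],\qquad i=K,\dots,k.$$

By (ii), the functional $\Lambda f=f[E]-\sum_{j=k}^Kw_jf[E_j]$ annihilates $g_k,\dots,g_K$.

By (iii), the numbers $W_i=|w_i|(r_i/R)^\eta$ satisfy $W_i\le2+2\sum_{j>i}W_j$. Hence $W_i\le2\cdot3^{K-i}$ and $\sum_iW_i\le3^K$. For every real $b\ge1$, it follows that

$$\sum_{j=k}^K|w_j|r_j^b=R^b\sum_{j=k}^KW_j(r_j/R)^{b-\eta}\le3^KH^{-K/2}R^b\le\alpha R^b/2.$$

Consequently $|\Lambda x^\nu|\ge\alpha R/2$ and $|\Lambda x^\beta|\le2R^{|\beta|}$, and $\Lambda$ maps the remainder in (A.3) to $O(R^s)$. Dividing the equation $\Lambda g_i=0$ by $\Lambda x^\nu$ proves (A.7).

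Now let $J\subset\mathcal B$ contain all indices of degree 1. Substituting (A.7) for column $\nu$ of a minor with column set $J$ gives

$$r_kM_k(J)\le CH^{sK}\Big\{r_k^sM_k(J\setminus\{\nu\})+\sum_{\beta\notin J}r_k^{|\beta|}M_k\big((J\setminus\{\nu\})\cup\{\beta\}\big)\Big\}.\tag{A.8}$$

Suppose that $I$ has at most $p-1$ indices of degree 1. If a term of (A.4) involves a set $J=I\cup\{\beta\}$ with $p$ such indices, bound that term by (A.8). The set $J\setminus\{\nu\}$ has the same degree counts as $I$, and every index outside $J$ has degree at least 2.

We thus obtain (A.5), with $CH^{sK}$ in place of $C$, for a move in which $I'$ again has at most $p-1$ indices of degree 1. After $K$ moves, the logarithms of the constants add up to at most $CK^2$.

Hence (A.6) holds with one entry 1 deleted from the list $(e_j)$. The last step of Subsection A.3, with $F_p^-$ in place of $F_p$, gives $\tau\ge\sigma_p^-(s)$. ∎

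### A.5. *Proof of Theorem* 3

Necessity in (a) follows from (A.1) and Theorem 2(b). For existence, by Lemma 1 it suffices to verify (2.4) and the bound $\omega(r^{\tau+d/2})\le Cr^\tau$ for small $r$.

We begin with an observation. Suppose that $\rho$ dominates the measure $ct^{d'-1}dt$, $0<t<1$, on a coordinate axis. Taylor's formula on $(0,h)$, together with equivalence of norms on polynomials of bounded degree, gives

$$\omega(\epsilon)\le C(h^s+\epsilon h^{-d'/2}),\qquad0<h\le1.\tag{A.9}$$

With (A.1), this settles the case $\tau=s$, by the design $X=(T,0,\dots,0)$.

Let now $\tau<s$. Put $q=p-1$ in (a) and $q=p-2$ in (b). Choose $z<1$ with $F_q(z)\le\tau$, and take $r_k$ as in Lemma 2. For small $r$, define $K$ by $r_K<r\le r_{K-1}$.

*Part* (b). Write $x=(x_0,x_1,y)$ with $y\in\mathbb R^q$, and put $d'=ds/\tau$. Given $T\in(r_k,r_{k-1}]$, let $X=(0,T,0)$ with probability $T^{d'-d}$. Otherwise let $X=((T^2-|v_k|^2)^{1/2},0,v_k)$. Then (E) holds.

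Put $h=r^{\tau/s}$, so that $h^{d'}=r^d$, and let

$$\ell_r(x)=f_K(y)-1+\chi(x_1/h).$$

This function equals $\chi(T/h)$ on the axis and $f_K(v_k)$ on the segments. It therefore satisfies (2.4). The upper bound is (A.9) with the same $h$.

*Part* (a). Put $\kappa=d(s-\tau)/(2\tau+d)\in(0,1)$ and $\Psi(t)=(1+t^\kappa)/2$. Let $\xi_k$ run cyclically through the standard basis of $\mathbb R^q$. Write $x=(x_0,y)$, and define

$$X=\big(\{T^2-r_k^2\Psi(T)^2\}^{1/2},\ r_k\Psi(T)\xi_k\big)\qquad\text{when }r_k<T\le r_{k-1}.$$

Again (E) holds. Define $h$ by $h^{s-\kappa}=r^\tau$. The choice of $\kappa$ gives $h^{2\kappa+d}=r^d$.

For the lower bound, put

$$\Psi_h(x)=\tfrac12\big[1+|x|^\kappa\{1-\chi(x/h)\}\chi(x/4)\big],$$

$$\ell_r(x)=2\chi(y/r_{K-q})\Big\{\Psi_h(x)-\sum_{k=K-q+1}^K\frac{\langle y,\xi_k\rangle}{r_k}\Big\}.$$

Then $\ell_r(0)=1$. The function $\Psi_h$ is bounded by $C$, and its first and second derivatives are $O(h^{\kappa-1})$ and $O(h^{\kappa-2})$. So $\|\Psi_h\|_s\le Ch^{\kappa-s}$.

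We use the product inequality $\|fg\|_s\le C(\|f\|_s\|g\|_\infty+\|f\|_\infty\|g\|_s)$ (Hörmander, 1976, Appendix A) for the first term of $\ell_r$, and scaling for the others. This gives

$$\|\ell_r\|_s\le C\big(h^{\kappa-s}+r_K^{-1}r_{K-q}^{1-s}\big)=C\big(r^{-\tau}+r_{K-1}^{-F_q(z)}\big)\le Cr^{-\tau}.$$

On the design there are three cases.

- If $T>r_{K-q}$, the cutoff vanishes, so $\ell_r(X)=0$.
- If $r_K<T\le r_{K-q}$, the sum equals $\Psi(T)$, so $|\ell_r(X)|\le h^\kappa1_{\{T\le h\}}$.
- If $T\le r_K$, then $|\ell_r(X)|\le C$.

Thus $\|\ell_r\|_\rho^2\le C(h^{2\kappa+d}+r_K^d)\le Cr^d$, which proves (2.4).

For the upper bound, let $\|f\|_s\le1$ and $\|f\|_\rho\le\epsilon=r^{\tau+d/2}$. For small $h$, the interval $(h/4,h)$ contains at most one $r_k$. After halving $h$ if necessary, which changes only constants, we have $r_k\le h/2<h\le r_{k-1}$ for some $k$.

Put $\lambda=r_k/(2h)\le1/4$. For $T=hu$ with $1/2<u<1$, first-order Taylor expansion at the origin gives

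$$f(X)=f(0)+b_1(1+h^\kappa u^\kappa)+b_2\{u^2-\lambda^2(1+h^\kappa u^\kappa)^2\}^{1/2}+O(h^s),$$

where $b_1$ and $b_2$ do not depend on $u$. As $h\to0$, the square root tends to $(u^2-\lambda^2)^{1/2}$, uniformly in $u$ and $\lambda$.

The functions $1$, $u^\kappa$ and $(u^2-\lambda^2)^{1/2}$ are analytic on $(1/4,\infty)$ and have different orders of growth. They are therefore linearly independent in $L^2(1/2,1)$. By compactness of $[0,1/4]$, the smallest eigenvalue of their Gram matrix is bounded below uniformly in $\lambda$. For small $h$, the same holds with the perturbed square root.

The squared $L^2(1/2,1)$ norm of $f(X)$, as a function of $u$, is at most $C\epsilon^2h^{-d}$. Hence

$$|f(0)+b_1|+h^\kappa|b_1|\le C(h^s+\epsilon h^{-d/2}).$$

It follows that $|f(0)|\le C(h^{s-\kappa}+\epsilon h^{-\kappa-d/2})\le Cr^\tau$. ∎

## REFERENCES

1. M. Barrault, Y. Maday, N. C. Nguyen, and A. T. Patera, An "empirical interpolation" method: Application to efficient reduced-basis discretization of partial differential equations, *C. R. Math. Acad. Sci. Paris* **339** (2004), 667–672.
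2. K. Bertin and N. Klutchnikoff, A minimax theory for pointwise density estimation on geometrically complex domains, arXiv:2611.38359, 2026.
3. P. J. Bickel and B. Li, Local polynomial regression on unknown manifolds, *IMS Lecture Notes Monogr. Ser.* **54** (2007), 177–186.
4. R. DeVore, G. Petrova, and P. Wojtaszczyk, Greedy algorithms for reduced bases in Banach spaces, *Constr. Approx.* **37** (2013), 455–466.
5. D. L. Donoho, Statistical estimation and optimal recovery, *Ann. Statist.* **22** (1994), 238–270.
6. D. L. Donoho and R. C. Liu, Geometrizing rates of convergence, III, *Ann. Statist.* **19** (1991), 668–701.
7. J. D. Farmer and J. J. Sidorowich, Exploiting chaos to predict the future and reduce noise, *in* "Evolution, Learning, and Cognition" (Y. C. Lee, Ed.), pp. 277–330, World Scientific, Singapore, 1988.
8. S. Gaïffas, Convergence rates for pointwise curve estimation with a degenerate design, *Math. Methods Statist.* **14** (2005), 1–27.
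9. L. Hörmander, The boundary problems of physical geodesy, *Arch. Rational Mech. Anal.* **62** (1976), 1–52.
10. S. Kpotufe, k-NN regression adapts to local intrinsic dimension, *Adv. Neural Inform. Process. Systems* **24** (2011).
11. M. Laurent, Linear forms in two logarithms and interpolation determinants, *Acta Arith.* **66** (1994), 181–199.
12. Z.-Q. Lu, Nonparametric regression with singular design, *J. Multivariate Anal.* **70** (1999), 177–201.
13. M. Schafgans and V. Zinde-Walsh, Multivariate kernel regression in vector and product metric spaces, arXiv:2601.03750, 2026.
14. C. J. Stone, Optimal rates of convergence for nonparametric estimators, *Ann. Statist.* **8** (1980), 1348–1360.
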